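# Quadratic Expansions of Spectral Functions via Hermite Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Sendov proved that a symmetric function $f$ on $\mathbb{R}^n$ has a quadratic expansion at the vector of eigenvalues $\lambda(Y)$ of a real symmetric matrix $Y$ exactly when $f\circ\lambda$ has one at $Y$, and they computed the 'Hessian' of $f\circ\lambda$. We give a short proof of this theorem, including the formula, for both the weak and the strong form of the expansion and for eigenvalues of any multiplicity. The idea is to interpolate the coefficients of the expansion of $f$ by polynomials in one variable, which reduces the problem to expanding the trace of a matrix power. The only fact we need from eigenvalue perturbation theory is that eigenvalues are Lipschitz.

## 1 Introduction

This paper concerns the second-order behaviour of *spectral functions*, that is, functions on the real symmetric matrices of the form

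$$F(X)=(f\circ\lambda)(X),$$

where $\lambda(X)$ lists the eigenvalues of $X$ and $f$ is unchanged by permutations of its arguments. The map $\lambda$ is not differentiable where eigenvalues coincide. Nevertheless $F$ inherits from $f$ convexity [7], differentiability [12], twice differentiability [13], higher smoothness [3], [17], and analyticity [19].

Lewis and Sendov [14] added to this list the existence of a *quadratic expansion*, and gave a formula for its second-order term. This property involves a single point and is weaker than twice differentiability. For example, the product of $\|x\|^3$ with any bounded function has a quadratic expansion at the origin, although it may be discontinuous everywhere else. Finite convex functions have a quadratic expansion, in the weak sense defined below, almost everywhere [1].

The proof in [14] depends on two substantial results. One is Torki's second-order directional expansion of each eigenvalue [18]. The other is the smoothness of the sum, and of the sum of squares, of a cluster of eigenvalues, which is drawn from any one of [2], [13], [19]. The recent variational treatment of Ding, Sarabi and Wang [8] also starts from a second-order expansion of the individual eigenvalues. Under stronger hypotheses on $f$, the Hessian formula has been obtained from limits of eigenvectors [13], [16], and by Carlsson [5] from an affine approximation of the gradient, contour integrals and $2\times2$ computations. When $F$ is already known to be $C^2$, the formula follows from orthogonal invariance [17], [9].

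Our proof uses no perturbation of eigenvectors, no expansion of individual eigenvalues, and no prior smoothness theorem. For a polynomial $\varphi$ in one variable, we expand both sides of the identity

$$\sum_{p=1}^n\varphi(\lambda_p(X))=\operatorname{tr}\varphi(X).$$

The right-hand side is a polynomial in the entries of $X$, so repeated eigenvalues cause no trouble. We are free to prescribe $\varphi'$ and $\varphi''$ at each distinct eigenvalue of the base point, and this freedom is enough to handle every term in the expansion of $f$.

The ingredients are not new. From [14] we keep the plan of substituting the eigenvalues into the expansion of $f$, and the splitting of $\nabla^2 f$ in Lemma 3.1. The expansion of $\operatorname{tr}\varphi(X)$ in Lemma 3.2 is the polynomial case of the Daletskii–Krein formula [6], [4, Section V.3]. In [14, Example 6.1] that formula is a consequence of the main theorem, and we argue in the opposite direction. Hermite interpolation on the spectrum is a classical way to define matrix functions [11, Chapter 1].

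The closest earlier uses of traces of powers that we know are those of Scheuer [15] and of Grabovsky, Hijab and Rivin [10]. Scheuer differentiates $\operatorname{tr}X^m$ and obtains the Hessian formula when $f$ is a $C^2$ function of power sums. In [10], the Taylor polynomial of $f$ at the origin is written in terms of power sums, while other points require a block diagonalization and an induction on the dimension. What we add is the interpolation step, Lemma 4.2, which works directly at any point and needs nothing from $f$ beyond its expansion there. We have not found this reduction in the literature.

## 2 Notation and definitions

We write $S^n$ for the space of real symmetric $n\times n$ matrices, with the norm $\|H\|=(\operatorname{tr}H^2)^{1/2}$. The vector $\lambda(X)$ of eigenvalues of $X\in S^n$ belongs to $\mathbb{R}^n_\downarrow$, the set of vectors with nonincreasing entries. The matrix $\operatorname{Diag}x$ is diagonal with diagonal $x$, and $\operatorname{diag}H=(h_{11},\dots,h_{nn})^T$. A function $f:\mathbb{R}^n\to\mathbb{R}$ is *symmetric* if $f(Px)=f(x)$ for all $x$ and all permutation matrices $P$. Double sums run over ordered pairs $(p,q)$. The constants in $O(\cdot)$ may depend on the fixed data, but never on the perturbation, which tends to zero.

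**Definition 2.1** *A real function $F$ on a Euclidean space has a* **weak quadratic expansion** *at $x$ if, for some linear form $\nabla F(x)$ and some symmetric bilinear form $\nabla^2F(x)$, the remainder $\rho$ in*

$$F(x+h)=F(x)+\nabla F(x)[h]+\tfrac12\nabla^2F(x)[h,h]+\rho(h)$$

*is $o(\|h\|^2)$. The expansion is* **strong** *if $\rho(h)=O(\|h\|^3)$.*

The two forms are unique, since a polynomial of degree at most two that is $o(\|h\|^2)$ vanishes. For a function $f$ on $\mathbb{R}^n$ we identify them with a vector $(f'_p(x))$ and a symmetric matrix $(f''_{pq}(x))$.

**Definition 2.2** *Given $\mu\in\mathbb{R}^n$, a vector $u\in\mathbb{R}^n$ is* **block-constant** *if $u_p=u_q$ whenever $\mu_p=\mu_q$.*

The divided difference of a polynomial $\psi$ is

$$\psi^{[1]}(\alpha,\beta)=\begin{cases}\dfrac{\psi(\alpha)-\psi(\beta)}{\alpha-\beta}, & \text{if }\alpha\ne\beta,\\[2mm] \psi'(\alpha), & \text{if }\alpha=\beta.\end{cases}$$

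The one result we quote is Weyl's inequality [4, Corollary III.2.6]: for all $X,H\in S^n$,

$$|\lambda_p(X+H)-\lambda_p(X)|\le\|H\|,\qquad p=1,\dots,n. \tag{1}$$

## 3 Supporting results

The first lemma defines the vector $b$ that appears in the main theorem. It is essentially [14, Lemma 4.8], and we include its proof.

**Lemma 3.1** *Let the symmetric function $f$ have a weak quadratic expansion at $\mu\in\mathbb{R}^n$. Put*

$$b_p=\begin{cases}f''_{pp}(\mu)-f''_{pq}(\mu), & \text{if }\mu_q=\mu_p\text{ for some }q\ne p,\\ f''_{pp}(\mu), & \text{if there is no such }q.\end{cases}$$

*Then $b_p$ does not depend on the choice of $q$. Moreover $\nabla f(\mu)$, $b$, and every row of the symmetric matrix $A=\nabla^2f(\mu)-\operatorname{Diag}b$ are block-constant.*

**Proof.** Suppose $p\ne q$ and $\mu_p=\mu_q$, and let $P$ exchange the coordinates $p$ and $q$. Then $f(\mu+Ph)=f(\mu+h)$, so uniqueness of the expansion gives, at $\mu$,

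$$f'_p=f'_q,\qquad f''_{pp}=f''_{qq},\qquad f''_{sp}=f''_{sq}\quad\text{for } s\notin\{p,q\}.$$

The third equality shows that $b$ is well defined, and the second then gives $b_p=b_q$. The third also says that $a_{sp}=a_{sq}$ for $s\notin\{p,q\}$. In the two remaining rows, the definition of $b$ gives $a_{pp}=a_{pq}$ and $a_{qq}=a_{qp}$. ■

The second lemma is our only matrix computation.

**Lemma 3.2** *Let $\varphi$ be a real polynomial, $\psi=\varphi'$, and $\mu\in\mathbb{R}^n$. Then for $H\in S^n$,*

$$\operatorname{tr}\varphi(\operatorname{Diag}\mu+H)=\sum_p\varphi(\mu_p)+\sum_p\psi(\mu_p)h_{pp}+\frac12\sum_{p,q}\psi^{[1]}(\mu_p,\mu_q)h_{pq}^2+O(\|H\|^3).$$

**Proof.** By linearity we may take $\varphi(t)=t^m$, and the cases $m=0,1$ are immediate. Let $m\ge2$ and $D=\operatorname{Diag}\mu$. The left-hand side is a polynomial in the entries of $H$, so it suffices to identify its homogeneous parts of degrees one and two. Since the trace is cyclic,

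$$\frac{d}{dt}\operatorname{tr}(D+tH)^m=m\operatorname{tr}\big((D+tH)^{m-1}H\big).$$

At $t=0$ this equals $\sum_p\psi(\mu_p)h_{pp}$. Differentiating once more at $t=0$ gives

$$m\sum_{i+j=m-2}\operatorname{tr}(D^iHD^jH)=\sum_{p,q}\Big(m\sum_{i+j=m-2}\mu_p^i\mu_q^j\Big)h_{pq}^2=\sum_{p,q}\psi^{[1]}(\mu_p,\mu_q)h_{pq}^2.\qquad ■$$

## 4 Quadratic expansion of spectral functions

We can now state and prove the theorem of Lewis and Sendov [14, Theorem 4.1].

**Theorem 4.1 (Quadratic Expansion)** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be symmetric, let $Y\in S^n$ and $\mu=\lambda(Y)$, and let $U$ be any orthogonal matrix with $Y=U(\operatorname{Diag}\mu)U^T$. Then $f$ has a strong (respectively, weak) quadratic expansion at $\mu$ if and only if $f\circ\lambda$ has a strong (respectively, weak) quadratic expansion at $Y$. In that case, with $\tilde H=U^THU$ and $b$ as in Lemma 3.1,*

$$\begin{aligned}
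\nabla(f\circ\lambda)(Y)[H]&=\operatorname{tr}\big(\tilde H\operatorname{Diag}\nabla f(\mu)\big),\\
\nabla^2(f\circ\lambda)(Y)[H,H]&=\sum_{p,q}\tilde h_{pp}f''_{pq}(\mu)\tilde h_{qq}+\sum_{\substack{p\ne q\\ \mu_p=\mu_q}}b_p\tilde h_{pq}^2+\sum_{\mu_p\ne\mu_q}\frac{f'_p(\mu)-f'_q(\mu)}{\mu_p-\mu_q}\tilde h_{pq}^2.
\end{aligned}$$

We work first at a diagonal matrix. Fix $\mu\in\mathbb{R}^n_\downarrow$, and for $H\in S^n$ write

$$d=\lambda(\operatorname{Diag}\mu+H)-\mu.$$

By (1) we have $d=O(\|H\|)$. The following lemma contains everything else we need to know about $d$.

**Lemma 4.2** *For any block-constant vectors $u$ and $v$,*

$$\sum_p\Big(u_pd_p+\frac12v_pd_p^2\Big)=\sum_pu_ph_{pp}+\frac12\sum_{\mu_p=\mu_q}v_ph_{pq}^2+\frac12\sum_{\mu_p\ne\mu_q}\frac{u_p-u_q}{\mu_p-\mu_q}h_{pq}^2+O(\|H\|^3).$$

**Proof.** Choose a polynomial $\psi$ with

$$\psi(\mu_p)=u_p,\qquad\psi'(\mu_p)=v_p,\qquad p=1,\dots,n.$$

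This is Hermite interpolation. Indeed, if $\mu$ has $r$ distinct entries, then block-constancy leaves $2r$ linear conditions on a polynomial of degree less than $2r$. The system is nonsingular, because such a polynomial with $r$ double roots is zero.

Let $\varphi$ be an antiderivative of $\psi$. Taylor's formula in one variable and $d=O(\|H\|)$ give

$$\operatorname{tr}\varphi(\operatorname{Diag}\mu+H)=\sum_p\varphi(\mu_p+d_p)=\sum_p\varphi(\mu_p)+\sum_p\Big(u_pd_p+\frac12v_pd_p^2\Big)+O(\|H\|^3).$$

Now compare with Lemma 3.2, where $\psi^{[1]}(\mu_p,\mu_q)$ equals $v_p$ if $\mu_p=\mu_q$, and $(u_p-u_q)/(\mu_p-\mu_q)$ otherwise. ■

**Theorem 4.3** *Let the symmetric function $f$ have a weak quadratic expansion at $\mu\in\mathbb{R}^n_\downarrow$, with remainder $\rho$. Put $g=\nabla f(\mu)$ and $\delta=\operatorname{diag}H$, and let $b$ be as in Lemma 3.1. Then*

$$\begin{aligned}
(f\circ\lambda)(\operatorname{Diag}\mu+H)={}&f(\mu)+g^T\delta+\frac12\delta^T\nabla^2f(\mu)\delta+\frac12\sum_{\substack{p\ne q\\ \mu_p=\mu_q}}b_ph_{pq}^2\\
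&+\frac12\sum_{\mu_p\ne\mu_q}\frac{g_p-g_q}{\mu_p-\mu_q}h_{pq}^2+\rho(d)+O(\|H\|^3).
\end{aligned}\tag{2}$$

**Proof.** With $\nabla^2f(\mu)=A+\operatorname{Diag}b$ as in Lemma 3.1, the left-hand side is

$$f(\mu+d)=f(\mu)+\sum_p\Big(g_pd_p+\frac12b_pd_p^2\Big)+\frac12d^TAd+\rho(d).$$

The sum over $p$ is expanded by Lemma 4.2 with $u=g$ and $v=b$. For the next term, the same lemma with $u$ any row of $A$ and $v=0$ gives $A(d-\delta)=O(\|H\|^2)$. Since $A$ is symmetric,

$$d^TAd-\delta^TA\delta=(d+\delta)^TA(d-\delta)=O(\|H\|^3).$$

Substitute both expansions. The terms $b_ph_{pq}^2$ with $p=q$ combine with $\delta^TA\delta$ to give $\delta^T\nabla^2f(\mu)\delta$, and (2) follows. ■

**Proof of Theorem 4.1.** Suppose that $f$ has a quadratic expansion at $\mu$. We have $\lambda(Y+H)=\lambda(\operatorname{Diag}\mu+\tilde H)$ and $\|\tilde H\|=\|H\|$, so we may apply (2) to $\tilde H$. Since $d=O(\|H\|)$, the term $\rho(d)$ is $O(\|H\|^3)$ in the strong case and $o(\|H\|^2)$ in the weak case. This is the required expansion of $f\circ\lambda$, with the stated coefficients.

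Conversely, the symmetry of $f$ gives

$$f(\mu+h)=(f\circ\lambda)\big(Y+U(\operatorname{Diag}h)U^T\big).$$

The map $h\mapsto U(\operatorname{Diag}h)U^T$ is a linear isometry, so an expansion of $f\circ\lambda$ at $Y$ restricts to an expansion of $f$ at $\mu$ of the same kind. ■

**Note 4.4** *Because (2) keeps the remainder of $f$ explicit, the same proof gives the equivalence for remainders of order $O(\|h\|^{2+\alpha})$, for any fixed $0<\alpha\le1$.*

## 5 Examples

**Example 5.1** To see the interpolation at a repeated eigenvalue, take $\mu=u=(1,1,0)^T$ and $v=0$. We may choose $\psi(t)=3t^2-2t^3$ and $\varphi(t)=t^3-t^4/2$. For $X=\operatorname{Diag}\mu+H$, the proof of Lemma 4.2 reads

$$\begin{aligned}
\lambda_1(X)+\lambda_2(X)&=1+\operatorname{tr}X^3-\tfrac12\operatorname{tr}X^4+O(\|H\|^3)\\
&=2+h_{11}+h_{22}+h_{13}^2+h_{23}^2+O(\|H\|^3).
\end{aligned}$$

Neither $\lambda_1$ nor $\lambda_2$ is differentiable at $\operatorname{Diag}\mu$, but the argument never examines them separately.

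**Example 5.2** The two expansions on which the original proof is built [14, Lemmas 4.5 and 4.7] are special cases of Lemma 4.2. Let $\mu\in\mathbb{R}^n_\downarrow$ and $X=\operatorname{Diag}\mu+H$. If $\mu_k>\mu_{k+1}$, take $u$ to be the indicator vector of $\{1,\dots,k\}$ and $v=0$, to get

$$\sum_{p\le k}\lambda_p(X)=\sum_{p\le k}(\mu_p+h_{pp})+\sum_{p\le k<q}\frac{h_{pq}^2}{\mu_p-\mu_q}+O(\|H\|^3).$$

If $J=\{p:\mu_p=\alpha\}$, take $u_p=2\alpha$ and $v_p=2$ for $p\in J$, and $u_p=v_p=0$ otherwise, to get

$$\sum_{p\in J}\lambda_p(X)^2=\sum_{p\in J}(\alpha^2+2\alpha h_{pp})+\sum_{p,q\in J}h_{pq}^2+\sum_{p\in J,\ q\notin J}\frac{2\alpha\,h_{pq}^2}{\alpha-\mu_q}+O(\|H\|^3).$$
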